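# Optimal concentration of the false discovery proportion in conformal novelty detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ calibration points and $m$ test points, Gazin (2024) proved that the false discovery proportion (FDP) of the conformal Benjamini–Hochberg (BH) procedure is asymptotically Gaussian. We determine how much more concentrated, around the same value, the FDP of any procedure using the same scores can be. We assume independent continuous scores, a concave ROC curve and a level above the critical one. We obtain the exact local minimax variance as a function of the limiting power, for every limit of $n/(n+m)$. It is attained by a randomised procedure that does not know the distributions and controls the false discovery rate in finite samples. At the power of BH, Gazin's variance is optimal if and only if the ROC curve is not affine around the limiting threshold. If the curve is smooth with nonzero curvature there, giving up a small fraction $\epsilon$ of the power removes a fraction of order $\sqrt\epsilon$ of the variance.

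**Keywords:** conformal $p$-values, false discovery proportion, local asymptotic minimax bound, multiple testing, novelty detection.

## 1. Introduction

### 1.1. Background

Novelty detection compares $m$ test points with $n$ calibration points drawn from an unknown null distribution. The standard method applies the procedure of Benjamini and Hochberg (1995) to conformal $p$-values. It controls the false discovery rate (FDR), which is the expectation of the FDP (Bates et al., 2023). Since an analysis is run only once, the spread of the FDP matters too.

### 1.2. Aim and contributions

Let $\tau=nm/(n+m)\to\infty$ and $n/(n+m)\to\sigma^2\in[0,1]$. Suppose that the proportion $\pi_0(m)$ of nulls tends to $\pi_0\in(0,1)$. For a smooth, strictly concave ROC curve and a level $\alpha$ above the critical one, Theorem 4.1 of Gazin (2024) gives, for BH,
$$\sqrt\tau\,\big(\mathrm{FDP}-\pi_0(m)\alpha\big)\Rightarrow\mathcal N(0,v_{\rm BH}),\qquad v_{\rm BH}=\alpha^2\pi_0\,[\sigma^2+(1-\sigma^2)\pi_0]\,\frac{1-t_\alpha}{t_\alpha},\tag{1}$$
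where $t_\alpha$ is the limiting threshold. (We centre at $\pi_0(m)\alpha$, so that no rate is needed for $\pi_0(m)\to\pi_0$.)

We ask how far (1) can be improved by changing the procedure. Our bounds are local minimax: a procedure is judged on a shrinking neighbourhood of a given distribution. Under Assumptions 1 and 2 below, we prove the following.

1. A procedure with a fraction $\theta$ of the limiting power of BH cannot have an FDP more concentrated than $\mathcal N(0,v_\theta)$, where $v_\theta$ is the value of an explicit quadratic programme (Theorem 3.1). The procedure need not be a threshold rule, and it need not have a limit law.
2. The bound is attained for every $\theta\in(0,1]$, without knowledge of the distributions and with finite-sample FDR control (Theorem 4.1).
3. We have $v_1=v_{\rm BH}$ exactly when the ROC curve is not affine around $t_\alpha$. Thus (1) is optimal at full power under Gazin's assumptions. Without strict concavity it can be far from optimal: in Example 4.1, the variance falls by a factor of almost ten when $n\sim m$, at the same limiting power.
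4. If no novelty is perfectly detectable, no procedure with positive limiting power improves the rate $\sqrt\tau$. Under a curvature condition, $v_1-v_\theta$ is equivalent to an explicit multiple of $\sqrt{1-\theta}$ (Proposition 3.2).
5. Under strict concavity, Gazin's FDP variance for weighted BH is also optimal at full power, when the weights are known up to a constant factor (Theorem 3.3).
6. Under strict concavity and differentiability at $t_\alpha$, the variance $v_{\rm BH}$ determines exactly how many discoveries it costs to keep the FDP below $\pi_0(m)\alpha$ (Theorem 4.3).

The proofs are in Section 5.

### 1.3. Relation to previous work

Limit laws for the FDP of given procedures are due to Genovese and Wasserman (2004) and Neuvial (2008) for independent $p$-values, and to Gazin (2024) for conformal ones. Gazin, Blanchard and Roquain (2024) and Song, Jin and Candès (2026) give finite-sample FDP bounds.

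The lower bounds we know of concern first-order quantities. Mary and Roquain (2022) show how large $n$ must be to mimic BH with a known null. Nie and Wu (2023) determine the limiting trade-off between false discoveries and missed signals. Hennhöfer and Preisach (2026) study power limits specific to conformal BH and some variants. We know of no earlier sharp bound on FDP fluctuations over all procedures, even for independent $p$-values.

In the prediction setting, the variability of coverage and its reduction are studied by Pournaderi (2026) and Wang et al. (2026).

Our lower bound uses the Bayesian proof of the Hájek–Le Cam theorem (van der Vaart, 1998, Chapter 8) and the local false discovery rate (Efron et al., 2001; Sun and Cai, 2007). The closest argument is that of Zhang (2005), who gives information bounds for estimating sums of unobserved random variables. Here the procedure chooses the sum after seeing the data, and we optimise over that choice.

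Randomised rejections have been used before, for instance for discrete tests by Kulinskaya and Lewin (2009). We use them, with stratified sampling, to reduce variance.

## 2. Preliminaries

### 2.1. Novelty detection setting

We observe calibration scores $S_1,\dots,S_n$ and test scores $T_1,\dots,T_m$. The set $\mathcal H_0\subset\{1,\dots,m\}$ of nulls is unknown. Put $m_0=|\mathcal H_0|$ and $\pi_0(m)=m_0/m$.

**Assumption 1.** All scores are independent. The $S_k$ and the $T_i$ with $i\in\mathcal H_0$ have law $P_0$, and the other $T_i$ have law $P_1$. The distribution functions $F_0,F_1$ are continuous.

A *procedure* is a set $\mathcal R\subset\{1,\dots,m\}$ computed from the scores and independent randomness. With $R=|\mathcal R|$ and $V=|\mathcal R\cap\mathcal H_0|$, its false and true discovery proportions are
$$\mathrm{FDP}=\frac V{R\vee1},\qquad \mathrm{TDP}=\frac{R-V}{(m-m_0)\vee1}.$$
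The conformal $p$-values are $p_i=(1+\#\{k:S_k\ge T_i\})/(n+1)$. We write $\mathcal R_\alpha$ for BH at level $\alpha\in(0,1)$ applied to them.

Fix a reference triple $(P_0,P_1,\pi_0)$ with $0<\pi_0<1$, and let $U(s)=1-F_0(s)$. The ROC curve and the mixture distribution function are
$$G(u)=P_1(U\le u),\qquad H(u)=\pi_0u+(1-\pi_0)G(u),\qquad 0\le u\le1.$$

**Assumption 2.** $G$ is concave on $[0,1]$, and $H(u)>u/\alpha$ for some $u\in(0,1)$.

The second condition says that $\alpha$ is above the critical level. We allow $G(0)>0$, which means that some novelties are perfectly detectable.

Let $g$ be the left derivative of $H$ on $(0,1]$. It is nonincreasing, and $\pi_0\le g(u)\le1/u$. Let $t_\alpha$ be the positive solution of $H(u)=u/\alpha$. Then $g(t_\alpha)<1/\alpha$, and the limiting power of BH is $\beta_\alpha=G(t_\alpha)$.

### 2.2. Local neighbourhoods

All limits are taken along a sequence $(n,m)$ with $\tau\to\infty$ and $\tau/m=n/(n+m)\to\sigma^2$. Fix radii $\varepsilon=\varepsilon_{n,m}\le\tau^{-1/4}$ with $\varepsilon\sqrt\tau\to\infty$. The neighbourhood $\mathfrak N=\mathfrak N_{n,m}$ consists of the models $M=(P_0',P_1',\mathcal H_0)$ such that

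- $P_j'\ll P_j$ and $|dP_j'/dP_j-1|\le\varepsilon$, for $j=0,1$;
- $|\pi_0(m)-\pi_0|\le\varepsilon$;
- the ROC curve of $(P_0',P_1')$ is concave, and strictly concave if $G$ is.

In the lower bounds, procedures may depend on the reference triple.

### 2.3. Rejection profiles

A *profile* is a measurable function $\varphi:[0,1]\to[0,1]$. It gives the probability of rejecting a test point as a function of $U(T_i)$. Put
$$\kappa_0=1-\sigma^2+\frac{\sigma^2}{\pi_0},\qquad \kappa(u)=1-\sigma^2+\frac{\sigma^2}{g(u)}\le\kappa_0,\qquad B(\varphi)=\int_0^1\kappa\,\varphi(1-\varphi)\,du.$$
For $\theta\in(0,1]$ and $t=\theta t_\alpha$, let $\mathcal F_\theta$ be the set of profiles with
$$\int_0^1\varphi\,du=t,\qquad\int_{[0,1]}\varphi\,dH=t/\alpha.\tag{2}$$
These constraints correspond to a limiting FDP of $\pi_0\alpha$ and a limiting TDP of $\theta\beta_\alpha$. Define
$$v_\theta=\Big(\frac{\alpha\pi_0}{t}\Big)^2\Big[\kappa_0\,t(1-t)-\max_{\varphi\in\mathcal F_\theta}B(\varphi)\Big].\tag{3}$$
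The set $\mathcal F_\theta$ contains $\theta\mathbf 1_{[0,t_\alpha]}$ and is weakly compact in $L^2(dH)$. The functional $B$ is concave and continuous, hence weakly upper semicontinuous, so the maximum exists. In this notation, $v_{\rm BH}=(\alpha\pi_0/t_\alpha)^2\kappa_0t_\alpha(1-t_\alpha)$.

## 3. Lower bounds

### 3.1. Main results

Throughout, $N$ is a standard Gaussian variable.

**Theorem 3.1.** *Under Assumptions 1 and 2, let $\theta\in(0,1]$, $x>0$ and $\eta=\eta_{n,m}\to0$. For all procedures and all statistics $\hat c$ with $|\hat c|\le\eta$,*
$$\limsup\ \inf_{M\in\mathfrak N}\mathbb P_M\Big(\sqrt\tau\,|\mathrm{FDP}-\pi_0(m)\alpha-\hat c|\le x,\ \ |\mathrm{TDP}-\theta\beta_\alpha|\le\eta\Big)\le\mathbb P\big(\sqrt{v_\theta}\,|N|\le x\big).$$

The statistic $\hat c$ shows that the fluctuation cannot be predicted from the data either. When $\sigma=1$, the proof works without perturbing $P_0$, so the bound also holds for independent $p$-values with a known null.

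**Proposition 3.2.** *Under Assumption 2, the following hold.*

*(i) If $G(0)=0$, then $v_\theta>0$ for all $\theta\in(0,1]$.*

*(ii) Let $a\le t_\alpha\le b$ be the endpoints of the interval $\{u:g(u)=g(t_\alpha)\}$. With the convention $0/0=0$,*
$$v_1=v_{\rm BH}-\Big(\frac{\alpha\pi_0}{t_\alpha}\Big)^2\kappa(t_\alpha)\,\frac{(t_\alpha-a)(b-t_\alpha)}{b-a}.$$

*(iii) If $g$ is continuously differentiable near $t_\alpha$ and $g'(t_\alpha)<0$, then as $\theta\uparrow1$,*
$$v_{\rm BH}-v_\theta\sim\Big(\frac{\alpha\pi_0}{t_\alpha}\Big)^2\kappa(t_\alpha)\sqrt{\frac{2t_\alpha(\alpha^{-1}-g(t_\alpha))}{3|g'(t_\alpha)|}}\ \sqrt{1-\theta}.$$

Consider the numerical example of Gazin (2024), with $P_0=\mathcal N(0,1)$, $P_1=\mathcal N(3,1)$, $\pi_0=0.7$ and $\alpha=0.2$. When $m\gg n$, part (i) shows that the slow rate $\sqrt n$ is unavoidable. Part (iii) then gives $1-v_\theta/v_{\rm BH}\sim C\sqrt{1-\theta}$ with $C\approx2.5$.

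### 3.2. Weighted case

Suppose now that the calibration scores have a continuous law $P_{\rm cal}$ and that $w=dP_0/dP_{\rm cal}$ exists and is bounded. A model in $\mathfrak N$ then also specifies a calibration law $P'_{\rm cal}$ with $|dP'_{\rm cal}/dP_{\rm cal}-1|\le\varepsilon$ and $dP_0'/dP'_{\rm cal}\propto w$. Thus $w$ is the correct weight, up to a constant factor, throughout the neighbourhood.

**Theorem 3.3.** *In this setting, suppose that Assumption 2 holds and that $G$ is strictly concave. Then Theorem 3.1 holds for $\theta=1$, with $v_1$ replaced by*
$$v^w=\Big(\frac{\alpha\pi_0}{t_\alpha}\Big)^2\Big[\frac{\sigma^2}{\pi_0}t_\alpha(1-t_\alpha)+(1-\sigma^2)\int w\,(\mathbf 1_{U\le t_\alpha}-t_\alpha)^2\,dP_0\Big].$$

Expanding the square shows that $v^w$ is the FDP variance of oracle-weighted BH in Theorem 4.2 of Gazin (2024).

## 4. Attaining the bounds

### 4.1. A stratified procedure

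Given $\alpha$ and $\theta$, we define a procedure $\mathcal R^\theta$. Let $K=\lceil\log\tau\rceil$. If $K<2$ or $36K^5>\alpha^2(1-\alpha)^2\tau$, return $\mathcal R_\alpha$. Otherwise proceed as follows.

1. Cut $[0,1]$ into bins $J_1=[0,1/K]$ and $J_k=((k-1)/K,k/K]$. Let $m_k$ be the number of $p_i$ in $J_k$. Put $\hat h_k=m_k/m$, $\delta=K^{-1/2}$ and $\hat r=\theta(1-\delta)|\mathcal R_\alpha|/m$.
2. Let $\hat\varphi\in[0,1]^K$ maximise
$$\frac1K\sum_k\Big(\frac\tau n+\frac{\tau}{mK\hat h_k}\Big)\varphi_k(1-\varphi_k)\quad\text{subject to}\quad\frac1K\sum_k\varphi_k=\alpha\hat r,\quad\sum_k\hat h_k\varphi_k=\hat r.\tag{4}$$
Reject nothing if some $m_k$ is zero, if $\hat r<1/K$, or if the constraints are infeasible.
3. Independently in each bin $J_k$, reject $\lceil\hat\varphi_km_k\rceil$ test points chosen uniformly at random.

The tuning is chosen to keep the proof short, and it is not meant for moderate sample sizes.

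### 4.2. Main results

**Theorem 4.1.** *Let $\theta\in(0,1]$.*

*(i) Under Assumption 1, $\mathcal R^\theta$ has FDR at most $\alpha$ for all $n$ and $m$.*

*(ii) Under Assumptions 1 and 2, along every sequence of models in $\mathfrak N$, its TDP tends to $\theta\beta_\alpha$ in probability and*
$$\sqrt\tau\,(\mathrm{FDP}-\pi_0(m)\alpha)\Rightarrow\mathcal N(0,v_\theta).$$

Hence $\mathcal R^\theta$ gives equality in Theorem 3.1, with $\hat c=0$ and $\eta\to0$ slowly enough. Lemma 5.2 below extends (1) to every sequence in $\mathfrak N$. With Proposition 3.2(ii), this gives the following characterisation.

**Corollary 4.2.** *Under Assumptions 1 and 2, BH attains the bound of Theorem 3.1 with $\theta=1$ and $\hat c=0$ if and only if $G$ is not affine on any neighbourhood of $t_\alpha$.*

**Example 4.1.** Let $\pi_0=0.7$ and $G(u)=(1+u)/2$. Half of the novelties are perfectly detectable, and the others look like nulls. Here $a=0$, $b=1$ and $g=0.85$, so $v_1/v_{\rm BH}=1-\kappa/\kappa_0$ at every level $\alpha$.

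| Regime | $\sigma^2$ | $v_1/v_{\rm BH}$ |
|---|---|---|
| $m\gg n$ | $0$ | $0$ |
| $m\sim n$ | $1/2$ | $0.104$ |
| $m\ll n$ | $1$ | $0.176$ |

In the limit, both procedures reject the detectable novelties and the same fraction of the other points. BH chooses these other points by their scores, so it inherits the calibration error of its threshold. The optimal profile chooses them uniformly.

### 4.3. Application

Two-sided concentration also matters to a user who only wants the FDP below a cap, because an FDP well below the cap wastes discoveries.

Let $V(k)$ be the number of nulls among the $k$ largest test scores, and put
$$k^*=\max\{k\ge0:V(k)\le\pi_0(m)\alpha k\}.$$
This is the number of discoveries of the best threshold rule that knows $\mathcal H_0$ and respects the cap $\pi_0(m)\alpha$.

**Theorem 4.3.** *Under Assumptions 1 and 2, suppose that $G$ is strictly concave and that $g$ is continuous at $t_\alpha$. Let $c_\alpha=\alpha\pi_0(1/g(t_\alpha)-\alpha)/t_\alpha$. For all $y>0$ and all procedures,*
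$$\limsup\ \inf_{M\in\mathfrak N}\mathbb P_M\Big(\mathrm{FDP}\le\pi_0(m)\alpha,\ \ R\ge k^*-\frac{ym}{\sqrt\tau}\Big)\le\mathbb P\Big(\sqrt{v_{\rm BH}}\,|N|\le\frac{c_\alpha y}2\Big).$$
*Equality holds for BH at level $\alpha-c_\alpha y/(2\pi_0\sqrt\tau)$.*

## 5. Proofs

### 5.1. Proofs for Section 3

#### 5.1.1. A least favourable family

Put $\ell(u)=\pi_0/g(u)$ and $\ell(0)=0$. The map $U$ is injective outside countably many $P_0$-null intervals. Since $H$ is continuous on $(0,1]$, these intervals are also null for $Q=\pi_0P_0+(1-\pi_0)P_1$, except where $U=0$. Hence $L=\ell\circ U$ is a version of $\pi_0\,dP_0/dQ$.

Let $\mu$ and $\mu_0$ be the laws of $L$ under $Q$ and $P_0$. Then $\pi_0\,\mu_0(dy)=y\,\mu(dy)$.

Fix a degree $d$. Let $e$ be a vector of polynomials forming an orthonormal basis of the centred polynomials of degree at most $d$ in $L^2(\mu_0)$. Define $f$ in the same way for $\mu$. For $z=(z_1,z_2)$, set
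$$dP_0^z=\Big(1+\frac{z_1\cdot e(L)}{\sqrt n}\Big)dP_0,\qquad dQ^z=\Big(1+\frac{z_2\cdot f(L)}{\sqrt m}\Big)dQ,\qquad\pi^z=\pi_0\,\frac{1+z_2\cdot f(1)/\sqrt m}{1+z_1\cdot e(1)/\sqrt n}.$$
Then $\pi^z\,dP_0^z/dQ^z=\Lambda_z(L)$, where
$$\Lambda_z(y)=y\,\frac{\pi^z}{\pi_0}\,\frac{1+z_1\cdot e(y)/\sqrt n}{1+z_2\cdot f(y)/\sqrt m}=y\Big[1+\frac{z_1\cdot(e(y)-e(1))}{\sqrt n}-\frac{z_2\cdot(f(y)-f(1))}{\sqrt m}\Big]+O(\tau^{-1}).\tag{5}$$

For fixed $z$, we have $\Lambda_z(0)=0$, $\Lambda_z(1)=1$ and $\Lambda_z'=1+O(\tau^{-1/2})$ uniformly on $[0,1]$. So for large $\tau$,
$$dP_1^z=\frac{1-\Lambda_z(L)}{1-\pi^z}\,dQ^z$$
is a probability measure with $dP_1^z/dP_1=1+O(\tau^{-1/2})$. The new likelihood ratio is a strictly increasing function of the old one. Concavity and strict concavity of the ROC curve are therefore preserved.

Under $\mathbb P_z$, draw the null indicators $\xi_i$ independently from Bernoulli$(\pi^z)$, and then draw the scores using $P_0^z$ and $P_1^z$. Since $\varepsilon\sqrt\tau\to\infty$, the resulting model lies in $\mathfrak N$ with probability tending to one. Thus, for any events $\mathcal S=\mathcal S_{n,m}$,
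$$\inf_{M\in\mathfrak N}\mathbb P_M(\mathcal S)\le\mathbb P_z(\mathcal S)+o(1).\tag{6}$$
Let $\mathcal D$ denote the scores together with the randomness of the procedure, and write $L_i=L(T_i)$. Given $\mathcal D$, the $\xi_i$ are independent Bernoulli$(\Lambda_z(L_i))$ variables.

#### 5.1.2. The key bound

**Proposition 5.1.** *Let $t=\theta t_\alpha$. Fix procedures, statistics $\hat c$ and events $\mathcal S$. Suppose that for all $d$, $z$ and $\zeta>0$, outside an event of vanishing $\mathbb P_z$-probability, $\mathcal S$ implies*
$$|R/m-t/\alpha|\le\zeta,\qquad|V/m-\pi_0t|\le\zeta,\qquad\sqrt\tau\,|\mathrm{FDP}-\pi_0(m)\alpha-\hat c|\le x+\zeta.$$
*Then $\limsup\inf_{\mathfrak N}\mathbb P_M(\mathcal S)\le\mathbb P(\sqrt{v_\theta}|N|\le x)$.*

*Proof.* We may assume that $v_\theta>0$. Passing to a subsequence, we may also assume that $\inf_{\mathfrak N}\mathbb P_M(\mathcal S)$ converges to some $q$.

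*Step 1: the conditional law of the FDP.* Let $\rho_i=\mathbf 1_{i\in\mathcal R}$ and
$$W=\frac{\sqrt\tau}m\sum_i\xi_i\Big(\rho_i-\frac{\alpha R}m\Big).$$
When $R\ge1$, we have $W=(R/m)\sqrt\tau(\mathrm{FDP}-\pi_0(m)\alpha)$.

Consider the pairs $(\nu,\mu')$ in which $\mu'$ is a probability measure on $[0,1]$ and $0\le\nu\le\mu'$. They form a compact set for weak convergence. With $t'=\alpha\nu([0,1])$ and $\chi=\nu-t'\mu'$, define on this set the continuous functions
$$A=\Big(\sqrt{1-\sigma^2}\int y\,(e(y)-e(1))\,d\chi,\ \ -\sigma\int y\,(f(y)-f(1))\,d\chi\Big),$$
$$C=\sigma^2\int y(1-y)\,d\big[(1-2t')\nu+t'^2\mu'\big],\qquad\Psi_d=|A|^2+C.$$
Write $\hat A,\hat C$ for their values at $\hat\nu=m^{-1}\sum_i\rho_i\delta_{L_i}$ and $\hat\mu=m^{-1}\sum_i\delta_{L_i}$. By (5),
$$\mathbb E_z[W\mid\mathcal D]=W_0+z\cdot\hat A+o(1),\qquad\operatorname{Var}_z(W\mid\mathcal D)=\hat C+o(1).$$
Here $W_0$ depends on $\mathcal D$ but not on $z$, and the errors are uniform in $\mathcal D$.

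Given $\mathcal D$, the summands of $W$ are independent and bounded by $m^{-1/2}$. By Lindeberg's theorem, the conditional law of $W-W_0-z\cdot\hat A$ is within $o(1)$ of $\mathcal N(0,\hat C)$ in Lévy distance, uniformly in $\mathcal D$.

*Step 2: the smallest possible variance.* Define the compact set
$$\mathcal K=\Big\{\nu:\ 0\le\nu\le\mu,\ \ \nu([0,1])=t/\alpha,\ \ \int y\,d\nu=\pi_0t\Big\}.$$
It is nonempty, since it contains the image of $\varphi\,dH$ under $\ell$ for any $\varphi\in\mathcal F_\theta$. Let $s_d^2=\min_{\mathcal K}\Psi_d(\cdot,\mu)$.

If $\nu=\psi\mu\in\mathcal K$, then $\varphi=\psi\circ\ell\in\mathcal F_\theta$ and $\int y\,d\chi=0$. So the terms $e(1)$ and $f(1)$ drop out, and
$$A=\Big(\sqrt{1-\sigma^2}\,\pi_0\,\langle\psi-t,e\rangle_{\mu_0},\ \ -\sigma\,\langle y(\psi-t),f\rangle_\mu\Big).$$
The functions $\psi-t$ and $y(\psi-t)$ are centred for $\mu_0$ and $\mu$ respectively, and polynomials are dense in both $L^2$ spaces. By Parseval's identity, $\Psi_d(\nu,\mu)$ increases with $d$ to
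$$(1-\sigma^2)\pi_0\int y(\psi-t)^2d\mu+\sigma^2\int y^2(\psi-t)^2d\mu+\sigma^2\int y(1-y)\big[(\psi-t)^2+\psi(1-\psi)\big]d\mu.$$
We have $y\,d\mu=\pi_0\,d\mu_0$ and
$$\int(\varphi-t)^2du+\int\varphi(1-\varphi)\,du=t(1-t).\tag{7}$$
So this limit equals $\pi_0^2[\kappa_0t(1-t)-B(\varphi)]$, which is at least $(t/\alpha)^2v_\theta$. The minima of an increasing sequence of continuous functions on a compact set converge to the infimum of the limit. Hence
$$\lim_{d\to\infty}s_d^2\ge(t/\alpha)^2v_\theta.\tag{8}$$

Fix $d$ with $s_d>0$, and fix $\zeta\in(0,s_d^2)$. In $\mathbb P_z$-probability, $\hat\mu\to\mu$. Also $V/m-\int y\,d\hat\nu\to0$, by Chebyshev's inequality given $\mathcal D$. The hypothesis and compactness now show that, outside an event of vanishing probability, $\mathcal S$ implies
$$|\hat A|^2+\hat C\ge s_d^2-\zeta,\qquad\big|W-\sqrt\tau\,\hat cR/m\big|\le x':=(x+\zeta)(t/\alpha+\zeta).$$

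*Step 3: averaging over $z$.* Put
$$\Delta=\Big(n^{-1/2}\sum_ke(L(S_k)),\ m^{-1/2}\sum_if(L_i)\Big).$$
Under $\mathbb P_z$, we have $\Delta\Rightarrow\mathcal N(z,\mathrm{Id})$. The likelihood ratio of $\mathcal D$ with respect to $z=0$ is $\exp(z\cdot\Delta-|z|^2/2+o_P(1))$, and its second moment is at most $\exp|z|^2$.

For $\varrho>0$, let $E=\{|\Delta|\le\varrho,\ |\hat A|^2+\hat C\ge s_d^2-\zeta\}$. By (6), Steps 1 and 2, and uniform integrability,
$$q\le\liminf\mathbb E_0\big[\mathbf 1_E\exp(z\cdot\Delta-|z|^2/2)\,\Pi_z\big]+\mathbb P\big(|\mathcal N(z,\mathrm{Id})|>\varrho\big),\tag{9}$$
where
$$\Pi_z=\mathbb P\Big(\big|W_0-\sqrt\tau\,\hat cR/m+z\cdot\hat A+\hat C^{1/2}N\big|\le x'+\zeta\ \Big|\ \mathcal D\Big).$$

We integrate (9) against the law $\mathcal N(0,\lambda\,\mathrm{Id})$. The product of its density with $\exp(z\cdot\Delta-|z|^2/2)$ is a Gaussian density in $z$ with covariance $\frac\lambda{1+\lambda}\mathrm{Id}$, multiplied by a continuous factor $c(\Delta)$. This factor has mean one under $\mathcal N(0,\mathrm{Id})$, so $\limsup\mathbb E_0[\mathbf 1_Ec(\Delta)]\le1$.

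When $z$ has this Gaussian density, $z\cdot\hat A+\hat C^{1/2}N$ is Gaussian. On $E$, its variance is at least $\frac\lambda{1+\lambda}(s_d^2-\zeta)$. Among intervals of a given length, a Gaussian law gives most mass to the one centred at its mean. Applying Fatou's lemma and then letting $\varrho\to\infty$, we get
$$q\le\mathbb P\Big(\sqrt{\tfrac\lambda{1+\lambda}(s_d^2-\zeta)}\ |N|\le x'+\zeta\Big).$$
Let $\lambda\to\infty$, $\zeta\to0$ and $d\to\infty$, and use (8). ∎

#### 5.1.3. Proof of Theorem 3.1

On the event in the theorem, $\mathrm{FDP}=\pi_0(m)\alpha+o(1)$ and $\mathrm{TDP}=\theta\beta_\alpha+o(1)$. We also have
$$R(1-\mathrm{FDP})=(m-m_0)\mathrm{TDP},\qquad(1-\pi_0)\beta_\alpha=t_\alpha(1/\alpha-\pi_0).$$
Hence $R/m=t/\alpha+o_P(1)$ and $V/m=\pi_0t+o_P(1)$ on this event, and Proposition 5.1 applies. ∎

#### 5.1.4. Proof of Proposition 3.2

(i) By (7) and $\kappa\le\kappa_0$, a maximiser $\varphi$ satisfies $v_\theta\ge(\alpha\pi_0/t)^2\kappa_0\int(\varphi-t)^2du$. If $v_\theta=0$, then $\varphi=t$ almost everywhere. When $G(0)=0$, this gives $\int\varphi\,dH=t$, which contradicts (2).

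For the other two parts, take $\varphi\in\mathcal F_\theta$ and let $\psi=|\varphi-\mathbf 1_{[0,t]}|$. By (2) and the monotonicity of $g$,
$$\gamma:=H(t)-t/\alpha=H(0)\psi(0)+\int_0^1\psi\,|g-g(t)|\,du.\tag{10}$$

(ii) For $\theta=1$ we have $\gamma=0$. So $\varphi=\mathbf 1_{[0,t_\alpha]}$ almost everywhere outside $[a,b]$, and $\int_a^b\varphi\,du=t_\alpha-a$. The function $\kappa$ is constant on $(a,b)$. By Jensen's inequality, $B$ is largest when $\varphi=(t_\alpha-a)/(b-a)$ on this interval. That profile is feasible and gives the formula.

(iii) Write $c=|g'(t_\alpha)|$ and $\bar\kappa=\kappa(t_\alpha)$. We have $\gamma\sim(1-\theta)t_\alpha(1/\alpha-g(t_\alpha))$ and $\varphi(1-\varphi)=\psi(1-\psi)$. For any $\lambda>0$, (10) and pointwise maximisation in $\psi$ give
$$B(\varphi)\le\lambda\gamma+\int_0^1\frac{(\kappa-\lambda|g-g(t)|)_+^2}{4\kappa}\,du.$$
Take $\lambda=\bar\kappa/\sqrt{6c\gamma}$, which tends to infinity. The integrand is then supported in a shrinking neighbourhood of $t_\alpha$, and the integral is equivalent to $\bar\kappa^2/(6\lambda c)$. Thus $B(\varphi)\le(1+o(1))\bar\kappa\sqrt{2\gamma/(3c)}$.

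Conversely, let $\varphi$ equal $1$ before the interval $[t-s/2,t+s/2]$, equal $0$ after it, and be linear on it. Then $\int\varphi\,du=t$ and $B(\varphi)\sim\bar\kappa s/6$. The right side of (10) is continuous in $s$ and equivalent to $cs^2/24$. Choosing $s$ to make it equal to $\gamma$ gives a feasible profile that matches the upper bound. The other terms of (3) change by $O(1-\theta)$. ∎

#### 5.1.5. Proof of Theorem 3.3

Take $e$ centred and orthonormal for the law of $L$ under $P_{\rm cal}$, and put $dP^z_{\rm cal}=(1+z_1\cdot e(L)/\sqrt n)\,dP_{\rm cal}$. Divide the measure $P_0^z$ of Section 5.1.1 by its total mass, and multiply $\pi^z$ by that mass. Then $dP_0^z/dP^z_{\rm cal}\propto w$, and $\Lambda_z$ is unchanged. Only the Parseval computation in Proposition 5.1 differs.

By (10) and strict concavity, $\mathcal K$ has a single element, which comes from $\varphi=\mathbf 1_{[0,t_\alpha]}$. The first block of $A$ is
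$$\sqrt{1-\sigma^2}\,\pi_0\int w\,(\mathbf 1_{U\le t_\alpha}-t_\alpha)\,e(L)\,dP_{\rm cal}.$$
The function $w(\mathbf 1_{U\le t_\alpha}-t_\alpha)$ is centred under $P_{\rm cal}$. It is also $P_{\rm cal}$-almost surely a function of $L$, because $\ell$ is injective and $w$ vanishes almost surely on the intervals where $U$ is constant. So the squared norm of this block tends to
$$(1-\sigma^2)\pi_0^2\int w\,(\mathbf 1_{U\le t_\alpha}-t_\alpha)^2\,dP_0.$$
The remaining terms of $\Psi_d$ tend to $\sigma^2\pi_0t_\alpha(1-t_\alpha)$. Hence $s_d^2\to(t_\alpha/\alpha)^2v^w$. ∎

### 5.2. Proofs for Section 4

#### 5.2.1. Empirical distributions and BH

Let $\hat H$ be the empirical distribution function of all the $p_i$, and $\hat G_0$ that of the null ones. Let $m_{0k}$ count the null $p_i$ in $J_k$, and put $h_k=\int_{J_k}dH\ge\pi_0/K$.

Given the calibration sample, the null $p$-values are i.i.d., and their probabilities on the grid $\{j/(n+1)\}$ are uniform spacings. In particular, the law of $\hat G_0$ depends only on $n$ and $m_0$. By Theorem 3.1 of Gazin (2024), $(1/n+1/m_0)^{-1/2}(\hat G_0(u)-u)$ converges to a Brownian bridge in $D[0,1]$.

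**Lemma 5.2.** *Along any sequence in $\mathfrak N$, we have $\sum_k|\hat h_k-h_k|=o_P(\tau^{-1/5})$. For BH at a level $\alpha'=\alpha+O(\tau^{-1/2})$, the threshold $\hat t=\alpha'R/m$ equals $t_\alpha+o_P(\tau^{-1/5})$, and $\sqrt\tau(\mathrm{FDP}-\pi_0(m)\alpha')\Rightarrow\mathcal N(0,v_{\rm BH})$.*

*Proof.* Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the calibration scores, the null test scores and the novelties. Since $\varepsilon\le\tau^{-1/4}$, we get $\max_i|p_i-U(T_i)|=O_P(\tau^{-1/4})$. Likewise, the empirical distribution function of the $U(T_i)$ is uniformly within $O_P(\tau^{-1/4})$ of $H$.

As $H$ is $2K$-Lipschitz on $[1/(2K),1]$, it follows that $\sup_{u\ge1/K}|\hat H-H|=O_P(K\tau^{-1/4})$. This proves the first claim.

The concave function $H(u)-u/\alpha$ crosses zero at $t_\alpha$ with negative slope, and $\hat t=\sup\{u:\hat H(u)\ge u/\alpha'\}$. This proves the second claim.

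Finally, when $R\ge1$,
$$\mathrm{FDP}-\pi_0(m)\alpha'=\pi_0(m)\alpha'\,\frac{\hat G_0(\hat t)-\hat t}{\hat t},$$
and the bridge limit gives the third claim. ∎

#### 5.2.2. Proof of Theorem 4.1(i)

If the procedure returns BH, the claim is due to Bates et al. (2023). Otherwise $6K^{5/2}\le\alpha(1-\alpha)\sqrt\tau$.

The count $m_{0k}$ is beta-binomial with mean $m_0u_k$, where $\sum_ku_k=1$ and $|u_k-1/K|\le1/n$. Its variance is at most $u_k(m_0+m_0^2/n)\le u_km^2/\tau$. Therefore
$$D:=\frac1m\sum_k\Big|m_{0k}-\frac{m_0}K\Big|\quad\text{satisfies}\quad\mathbb ED\le\sqrt{K/\tau}+K/n\le2\sqrt{K/\tau}.$$

Suppose first that $1-\pi_0(m)\le(1-\alpha)/(2K)$. A rejection requires
$$\frac{1-\alpha}K\le(1-\alpha)\hat r=\sum_k\hat\varphi_k\Big(\hat h_k-\frac1K\Big)\le D+1-\pi_0(m).$$
By Markov's inequality, this has probability at most $4K^{3/2}/((1-\alpha)\sqrt\tau)\le\alpha$.

Suppose now that $1-\pi_0(m)>(1-\alpha)/(2K)$. Whenever step 3 is run, $R\ge m\hat r\ge m/K$ and
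$$\mathbb E[V\mid\text{scores}]\le\sum_k\hat\varphi_km_{0k}+K\le m_0\alpha\hat r+mD+K.$$
Since $R$ is a function of the scores,
$$\mathrm{FDR}\le\pi_0(m)\alpha+K\,\mathbb ED+\frac{K^2}m\le\alpha-\frac{\alpha(1-\alpha)}{2K}+\frac{3K^{3/2}}{\sqrt\tau}\le\alpha.\qquad∎$$

#### 5.2.3. Proof of Theorem 4.1(ii)

We identify vectors in $[0,1]^K$ with profiles that are constant on the bins. Define
$$\mathsf L(\varphi)=\Big(\frac1K\sum_k\varphi_k,\ \sum_kh_k\varphi_k\Big),\qquad B_K(\varphi)=\frac1K\sum_k\kappa_k\varphi_k(1-\varphi_k),\qquad\kappa_k=\frac\tau n+\frac\tau{mKh_k},$$
for $1\le k\le K$. Put $Y=(t,t/\alpha)$ and $Y_K=(1-\delta)Y$.

We have $1/K\le\kappa_k\le1/\pi_0$, and the step function $(\kappa_k)$ converges to $\kappa$ almost everywhere. So $B_K-B\to0$ uniformly over step profiles.

*Step 1: a deterministic programme.* Let $\varphi^*$ attain the maximum in (3), and let $\bar\varphi_k=h_k^{-1}\int_{J_k}\varphi^*\,dH$.

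For $k\ge2$, the normalised restrictions of $dH$ and $du$ to $J_k$ are within $\log[g((k-1)/K)/g(k/K)]$ in total variation. These logarithms sum to at most $\log(K/\pi_0)$. Thus $\bar\varphi$ is within $O(\log K/K)$, in $L^1(du)$, of the Lebesgue bin averages of $\varphi^*$. It follows that
$$\mathsf L(\bar\varphi)=Y+o(\delta),\qquad B_K(\bar\varphi)\to B(\varphi^*).$$

Let $\iota$ be the indicator of the first $\lfloor Kt_\alpha/2\rfloor$ bins. The point $\mathsf L(\iota)$ converges to a point strictly above the line through $0$ and $Y$. The point $\mathsf L(\mathbf 1)=(1,1)$ lies strictly below that line. Hence there are constants $c_1\in(0,1)$ and $c>0$ such that, for large $K$, the triangle with vertices $0,\mathsf L(\mathbf 1),\mathsf L(\iota)$ contains the disc of centre $c_1Y$ and radius $2c$.

Consider the vectors
$$(1-\delta-c_1\delta)\bar\varphi+\delta(\lambda_1\mathbf 1+\lambda_2\iota),\qquad\lambda_1,\lambda_2\ge0,\quad\lambda_1+\lambda_2\le1.$$
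For large $K$, they lie in $[0,1]^K$ and are within $2\delta$ of $\bar\varphi$ in the supremum norm. Their images under $\mathsf L$ cover the disc of centre $Y_K$ and radius $c\delta$.

Let $\varphi^K$ maximise $B_K$ subject to $\mathsf L(\varphi)=Y_K$. The construction above gives $\liminf B_K(\varphi^K)\ge B(\varphi^*)$. Conversely, every weak limit point of $\varphi^K$ lies in $\mathcal F_\theta$, and $B$ is weakly upper semicontinuous. Hence
$$B(\varphi^K)\to B(\varphi^*).\tag{11}$$

*Step 2: stability.* Let $\omega=\tau^{-1/5}$. By Lemma 5.2, with probability tending to one,
$$\sum_k|\hat h_k-h_k|+|(\alpha\hat r,\hat r)-Y_K|\le\omega.$$
We work on this event. Let $\hat{\mathsf L}$ be the map $\mathsf L$ with $\hat h$ in place of $h$. The images of $[0,1]^K$ under $\mathsf L$ and $\hat{\mathsf L}$ are convex and within $\omega$ in Hausdorff distance. So the second image contains the disc of centre $(\alpha\hat r,\hat r)$ and radius $c\delta/2$. In particular, step 3 of the procedure is run for large $\tau$.

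A vector that is feasible for one of the two programmes misses the constraints of the other by $O(\omega)$. To make it feasible, mix it, with weight $O(\omega/\delta)$, with a preimage of the boundary point of the relevant disc in the opposite direction.

The two objectives differ by $O(\omega)$, and they are $O(1)$-Lipschitz in the supremum norm. Therefore some $\varphi'\in[0,1]^K$ with $\mathsf L(\varphi')=Y_K$ satisfies
$$\|\varphi'-\hat\varphi\|_\infty=O(\omega/\delta),\qquad B_K(\varphi^K)-B_K(\varphi')=O(\omega/\delta).$$
Since $\varphi^K$ maximises a concave quadratic over a convex set, the last difference is at least $K^{-2}\sum_k(\varphi'_k-\varphi^K_k)^2$. As $K=\lceil\log\tau\rceil$, we conclude that
$$\sum_k|\hat\varphi_k-\varphi^K_k|=o_P(1).\tag{12}$$

*Step 3: the limit law.* We have $R=m\hat r+O(K)$, so $R/m\to t/\alpha$ in probability. The bridge limit gives $\max_k|m_{0k}-m_0/K|=O_P(m/\sqrt\tau)$. By the first constraint in (4) and by (12),
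$$\frac{\sqrt\tau}m\big(V-\pi_0(m)\alpha R\big)=X_1+X_2+o_P(1),$$
where
$$X_1=\frac{\sqrt\tau}m\sum_{i\in\mathcal H_0}\big(\varphi^K(p_i)-(1-\delta)t\big),\qquad X_2=\frac{\sqrt\tau}m\big(V-\mathbb E[V\mid\text{scores}]\big).$$
Pass to a subsequence along which $\int(\varphi^K-t)^2du\to s^2$.

For $X_1$, represent the spacings as $E_j/\sum_lE_l$ with independent standard exponential variables. The numbers $b_j=\varphi^K(j/(n+1))$ have average $\bar b=(1-\delta)t+O(K/n)$, and their variance tends to $s^2$. Given the calibration sample, the variables $\varphi^K(p_i)$ with $i\in\mathcal H_0$ are i.i.d. with mean
$$\bar b+\frac{\sum_j(b_j-\bar b)(E_j-1)}{\sum_jE_j}$$
and variance $s^2+o_P(1)$. Apply Lindeberg's theorem first conditionally, and then to this mean. Since $\tau(1/n+1/m_0)\to\kappa_0$, we get $X_1\Rightarrow\mathcal N(0,\pi_0^2\kappa_0s^2)$.

For $X_2$, note that given the scores, $V$ is a sum of independent hypergeometric variables. Each of these is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982), so Lindeberg's theorem applies conditionally. The hypergeometric variance formula gives
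$$\operatorname{Var}(X_2\mid\text{scores})=\frac\tau m\sum_k\frac{m_{0k}}m\Big(1-\frac{m_{0k}}{m_k}\Big)\hat\varphi_k(1-\hat\varphi_k)+o_P(1)=\pi_0^2\int(\kappa_0-\kappa)\,\varphi^K(1-\varphi^K)\,du+o_P(1).$$
By (7) and (11), this tends to the constant $\pi_0^2[\kappa_0(t(1-t)-s^2)-B(\varphi^*)]$. Thus $X_2$ is asymptotically Gaussian and independent of $X_1$.

The limiting variance of $X_1+X_2$ is $(t/\alpha)^2v_\theta$, whatever the subsequence. Dividing by $R/m$ gives the limit law. Finally, $\mathrm{TDP}=R(1-\mathrm{FDP})/(m-m_0)\to\theta\beta_\alpha$. ∎

#### 5.2.4. Proof of Theorem 4.3

Put $\Gamma(k)=V(k)-\pi_0(m)\alpha k$ and $r_\alpha=t_\alpha/\alpha$. Along any sequence in $\mathfrak N$,
$$\Gamma(k)/m=\pi_0\big(H^{-1}(k/m)-\alpha k/m\big)+o_P(1)\tag{13}$$
uniformly in $k$. The limit function is negative on $(0,r_\alpha)$ and positive on $(r_\alpha,1]$. Hence $k^*/m\to r_\alpha$, and $|\Gamma(k^*)|\le1$ with probability tending to one.

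Consider an interval of length $s$ in a shrinking neighbourhood of $t_\alpha$. By asymptotic equicontinuity of the empirical processes, it contains $m(g(t_\alpha)+o(1))s+o_P(\sqrt m)$ of the $U(T_i)$. Of these, $m(\pi_0+o(1))s+o_P(\sqrt m)$ are nulls. Both estimates are uniform over such intervals. So, uniformly for $k/m$ in a shrinking neighbourhood of $r_\alpha$,
$$\Gamma(k)=(c_\alpha r_\alpha+o(1))(k-k^*)+o_P(\sqrt m).\tag{14}$$
Note that $\sqrt m\le m/\sqrt\tau$.

*Attainment.* For BH, $\mathrm{FDP}-\pi_0(m)\alpha=\Gamma(R)/R$. At the stated level, Lemma 5.2 gives
$$Z:=\sqrt\tau\,\Gamma(R)/R\Rightarrow\mathcal N(-c_\alpha y/2,\,v_{\rm BH}).$$
By (14), $\sqrt\tau(R-k^*)/m=Z/c_\alpha+o_P(1)$. So the event in the theorem is asymptotically $\{-c_\alpha y\le Z\le0\}$, which has the required limiting probability.

*Converse.* We work under $\mathbb P_z$, where (13) and (14) hold by conditioning on $\mathcal H_0$. Let $\mathcal S$ be the event in the theorem. Let $\rho_i^\circ$ indicate the $R$ largest scores, and let $L^\circ$ be the value of $L$ at the $R$-th largest.

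Given $\mathcal D$, the variable $V-V(R)=\sum_i\xi_i(\rho_i-\rho_i^\circ)$ has variance at most $\Sigma=\sum_i|\rho_i-\rho_i^\circ|$. By monotonicity, its mean is
$$\sum_i|\rho_i-\rho_i^\circ|\,|\Lambda_z(L_i)-\Lambda_z(L^\circ)|\ge0.$$

On $\mathcal S$ we have $R/m\ge r_\alpha-o_P(1)$, so $L^\circ$ stays away from zero. By strict concavity, $\mu$ has no atom in $(0,1]$. Thus for each $\zeta>0$ there is $\zeta'>0$ such that, with probability tending to one, at most $\zeta m$ of the $L_i$ are within $\zeta'$ of $L^\circ$. Then either $\Sigma\le2\zeta m$, or the mean is at least $\zeta\zeta'm/2$. Since $\zeta$ is arbitrary, Chebyshev's inequality gives $V\ge V(R)-o_P(\sqrt m)$ on $\mathcal S$.

Therefore, on $\mathcal S$,
$$\Gamma(R)-o_P(\sqrt m)\le V-\pi_0(m)\alpha R\le0.$$
By (13), this forces $R/m=r_\alpha+o_P(1)$ and $V/m=\pi_0t_\alpha+o_P(1)$. By (14) and $R\ge k^*-ym/\sqrt\tau$, it also gives
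$$-c_\alpha y-o_P(1)\le\sqrt\tau\,(\mathrm{FDP}-\pi_0(m)\alpha)\le0.$$
Apply Proposition 5.1 with $\theta=1$, $x=c_\alpha y/2$ and $\hat c=-x/\sqrt\tau$. Strict concavity gives $v_1=v_{\rm BH}$. ∎

## 6. Conclusion

For concave ROC curves and levels above the critical one, formula (3) gives the best local minimax concentration of the FDP at each limiting power. The variance found by Gazin (2024) is optimal at full power under strict concavity. It can be reduced at no cost in limiting power exactly when the threshold lies inside an affine piece of the ROC curve.

Our construction matches the power of BH only to first order, and its tuning is asymptotic. A version suited to moderate samples remains to be found. The trade-off below full power under a distribution shift is also open.
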